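# Nested Sequential Monte Carlo after Weight Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested sequential Monte Carlo (NSMC) is consistent for any inner sample size $M$ when the outer sample size $N$ grows and the dimension $d$ is fixed. In high dimensions its outer weights can instead collapse. We ask which distribution the algorithm then samples from. The answer is a *discounted posterior*, which solves a discounted soft Bellman equation. When the collapse is caused by the noise of the inner sampler, we prove convergence in total variation. The discount factor is $\alpha=(2M\log N/\sigma^2d)^{1/2}$, where $\sigma^2$ is the relative weight variance per component, and the effective horizon $1/(1-\alpha)$ is the harmonic mean of the effective resample size. For space-time lattices with bounded log-potentials and $N\ge e^{cd}$, for any $c>0$, the discount factors come from the multipliers of a concave programme. The value of that programme is the logarithm of the normalising constant estimate, up to $o(d)$ when $M=o(d)$.

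## 1 Introduction

Sequential Bayesian inference concerns distributions of the form

$$\bar\pi_k(dx_{1:k})=Z_k^{-1}\prod_{j=1}^k q_j(dx_j\mid x_{j-1}),\qquad k=1,\dots,n,$$

with unnormalised kernels $q_j$. Naesseth et al. (2015) introduced NSMC for problems in which each $x_k$ has many components. Each of $N$ outer particles runs an inner sampler, with $M$ particles, across the components. The inner samplers are *properly weighted*, which makes the method consistent as $N\to\infty$.

In use, the method may be far from this limit. Naesseth et al. monitor the effective resample size (ERS) of the outer weights, and they report that the sampler degenerates on parts of their drought data. A collapsed sampler still returns a path, and we ask what its law is. We treat two situations:

*(i)* the ideal fully adapted filter would work well, but $M$ is too small for the dimension;

*(ii)* all components carry information through time, and $N$ is exponential in the dimension, possibly at an insufficient rate.

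In both, the algorithm *discounts the future*. For a static parameter in situation (i), for example, the $k$th likelihood enters the sampled distribution with exponent $\alpha^{k-1}$.

Section 2 recalls the algorithm and Section 3 defines discounted posteriors. The main results are in Section 4. Earlier work is discussed in Section 5, where it can be compared with those results. Section 6 solves three examples, and the proofs are in the Appendix.

## 2 Background and Problem Formulation

### 2.1 Nested Sequential Monte Carlo

We consider lattice models on standard Borel spaces,

$$q_k(dx_k\mid x_{k-1})=\prod_l g_{k,l}(x_{k,l-1},x_{k,l},x_{k-1,l})\,r_{k,l}(dx_{k,l}\mid x_{k,l-1},x_{k-1,l}).$$

The $r_{k,l}$ are Markov kernels, and the data enter through the potentials $g_{k,l}$. Arguments outside the lattice are fixed constants. The sites are called *independent* if neither $g_{k,l}$ nor $r_{k,l}$ depends on $x_{k,l-1}$.

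**(A1)** We have $|\log g_{k,l}|\le B$. Unless the sites are independent, the $r_{k,l}$ have densities with respect to a fixed probability measure, and $|\log r_{k,l}|\le B$.

The inner sampler for $q_k(\cdot\mid x_{k-1})$ is an object with three procedures.

1. The constructor runs SMC across the sites. At site $l$, particle $i\le M$ independently draws an ancestor $a_l^i$ in proportion to the preceding weights. It then draws a state $z_l^i$ from $r_{k,l}$ and receives the corresponding value $g_l^i$ of $g_{k,l}$ as its weight.
2. $\mathsf{GetZ}$ returns $\prod_l\bar g_l$, where $\bar g_l=M^{-1}\sum_i g_l^i$.
3. $\mathsf{Simulate}$ performs backward simulation. From the last site to the first, it sets $x_{k,l}=z_l^{b_l}$, where $b_l=j$ has probability proportional to $g_l^j\cdot(g_{k,l+1}r_{k,l+1})(z_l^j,x_{k,l+1},x_{k-1,l+1})$. The second factor is omitted at the last site and for independent sites.

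At step $k$, the fully adapted NSMC sampler constructs one object for each outer particle. It resamples the objects multinomially according to $\mathsf{GetZ}$, and calls $\mathsf{Simulate}$ once per offspring. We write $X_{1:n}$ for the path of a uniformly chosen final particle.

### 2.2 NSMC as a Particle Filter

A particle filter is specified by Markov kernels $P_k(du_k\mid u_{1:k-1})$ and potentials $G_k(u_{1:k})$. We always take $\log G_k$ to be bounded. At step $k$ the filter draws $N$ conditionally independent paths $U_k^i$, each by selecting a path from step $k-1$ according to the weights and extending it with $P_k$. Set

$$\bar G_k=\frac1N\sum_iG_k(U_k^i),\qquad w_k^i=\frac{G_k(U_k^i)}{N\bar G_k},\qquad \hat\eta_k=\sum_iw_k^i\delta_{U_k^i},\qquad \widehat Z_k=\prod_{j\le k}\bar G_j,$$

and $\mathrm{ERS}_k=1/\sum_i(w_k^i)^2$.

As Naesseth et al. (2015) observe, NSMC is a particle filter on an extended space. Let $u_k$ consist of the backward indices that produce $x_{k-1}$, together with the object then constructed for $q_k$. Let $G_k$ be the value of $\mathsf{GetZ}$. The output $X_{1:n}$ is obtained by drawing from $\hat\eta_n$ and calling $\mathsf{Simulate}$ on the last object.

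## 3 Discounted Posteriors

**Definition 1 (Discounted posterior).** For $\alpha\in(0,1]^n$, put $h_n=1$ and

$$h_{k-1}=P_k\big[(G_kh_k)^{\alpha_k}\big],\qquad \nu_\alpha(du_k\mid u_{1:k-1})=\frac{(G_kh_k)^{\alpha_k}}{h_{k-1}}\,P_k(du_k\mid u_{1:k-1}).\tag{1}$$

For NSMC, $\bar\pi^\alpha$ is the law of $x_{1:n}$ obtained by drawing $u_{1:n}$ from $\nu_\alpha$ and calling $\mathsf{Simulate}$ on the last object.

The definition can be written in terms of the inner sampler alone. Let $\hat q_k$ be the random measure given by $\mathsf{GetZ}$ times the law of $\mathsf{Simulate}$ given the object. Put $H_n=1$ and $H_{k-1}(x_{k-1})=\mathbb E[\hat q_k(H_k)^{\alpha_k}]$. Then $G_kh_k=\hat q_k(H_k)$, and

$$\bar\pi^\alpha(dx_k\mid x_{1:k-1})=\mathbb E\big[\hat q_k(H_k)^{\alpha_k-1}\,\hat q_k(dx_k)\big]\,\frac{H_k(x_k)}{H_{k-1}(x_{k-1})}.\tag{2}$$

Proper weighting says that $\mathbb E\hat q_k=q_k$. Hence $\bar\pi^\alpha=\bar\pi_n$ when every $\alpha_k$ is one. For other $\alpha$, two properly weighted inner samplers can give different laws.

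Suppose that the inner sampler is exact, so that $\hat q_k=q_k$, and that $\alpha_k\equiv\alpha$. Writing $H_k=e^{\alpha V_k}$, we obtain

$$V_n=0,\qquad V_{k-1}=\log\int e^{\alpha V_k}\,dq_k,\qquad \bar\pi^\alpha(dx_k\mid x_{k-1})\propto e^{\alpha V_k(x_k)}q_k(dx_k\mid x_{k-1}).\tag{3}$$

This is the soft Bellman equation of Kullback–Leibler control with discount factor $\alpha$ (Todorov, 2009).

## 4 Nested Sequential Monte Carlo after Collapse

The horizon $n$ is fixed throughout.

### 4.1 Collapse Caused by the Inner Sampler

We first consider models in which the dimension does not affect the ideal fully adapted filter. Any collapse is then due to the nesting.

**(A2)** The sites $l=0,\dots,d$ are independent, and the model at site $0$ does not change with $d$. For $l\ge1$, neither $g_{k,l}$ nor $r_{k,l}$ depends on $x_{k-1,l}$. For each $k$, with moments taken under $r_{k,l}$,

$$\frac1d\sum_{l=1}^d\frac{\operatorname{Var}g_{k,l}}{(\mathbb Eg_{k,l})^2}\longrightarrow\sigma^2>0.$$

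**Theorem 1.** *Assume (A1) and (A2). Let $d,M,N\to\infty$ in such a way that*

$$\frac{2M\log N}{\sigma^2d}\to\gamma\in(0,\infty)\setminus\{1\},$$

*and put $\alpha=\min(1,\sqrt\gamma)$. Then the law of $X_{1:n,0}$ converges in total variation to the discounted posterior (3) of the model at site $0$. Moreover, for every $k$,*

$$\mathbb E[1/\mathrm{ERS}_k]\to1-\alpha.$$

*Proof.* See Appendix A.1. ∎

**Remark 1.** For $\gamma<1$, the effective horizon $1/(1-\alpha)$ is the limiting harmonic mean of the ERS. A value of five, say, corresponds to $\alpha=0.8$, whatever the model at site $0$ is.

### 4.2 Collapse on a Space-Time Lattice

Now let the sites be $l=1,\dots,d$, and assume only (A1). For a law $\nu$ of $u_{1:n}$ with finite relative entropy with respect to $P_1\otimes\dots\otimes P_n$, define

$$R_k(\nu)=\mathbb E_\nu\log G_k,\qquad D_k(\nu)=\mathbb E_\nu\,\mathrm{KL}\big(\nu(du_k\mid u_{1:k-1})\,\|\,P_k\big),\qquad J_k=\sum_{j\le k}(R_j-D_j).$$

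The unconstrained maximum of $J_k$ is $\log Z_k$. Starting from $F_0=J_0=0$, define instead

$$S_k(\nu)=\log N+J_{k-1}(\nu)-F_{k-1}-D_k(\nu),\qquad F_k=\max\{J_k(\nu):S_1(\nu),\dots,S_k(\nu)\ge0\}.\tag{4}$$

Both $J_k$ and $S_k$ are concave, because $D_1+\dots+D_k$ is the relative entropy of the law of $u_{1:k}$.

**Theorem 2.** *Assume (A1) and $\log N\ge cd$ for some $c>0$. Put $\rho=M^{1/3}d^{2/3}$, or $\rho=d^{1/2}$ if the sites are independent. There is a constant $C=C(n,B,c)$ such that the following hold.*

*(i) The programme for $F_n$ has a unique maximiser. It equals $\nu_\alpha$ for some $\alpha\in[1/C,1]^n$ that satisfies*

$$S_k(\nu_\alpha)\ge0\ \text{ for all }k,\qquad S_k(\nu_\alpha)=0\ \text{ whenever }\alpha_k<1.\tag{5}$$

*Conversely, every $\alpha\in(0,1]^n$ satisfying (5) gives this maximiser.*

*(ii) $\mathbb P(|\log\widehat Z_n-F_n|>C\rho)\le Ce^{-\rho}$.*

*(iii) For every measurable set $A$,*

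$$\mathbb P(X_{1:n}\in A)\le e^{C\rho}\,\bar\pi^\alpha(A)+Ce^{-\rho}.$$

*Proof.* See Appendix A.2. ∎

If $M=o(d)$, then $\rho=o(d)$. The output therefore avoids, with high probability, any given event that is exponentially unlikely under $\bar\pi^\alpha$. In particular, a single output path has the spatial statistics of the discounted posterior.

**Corollary 1.** *In the setting of Theorem 2, let $d\to\infty$ with $n,B,c$ fixed. Suppose that $M$ is fixed or that the sites are independent. Then, for any measurable functions $f_l$ with $|f_l|\le1$,*

$$\frac1d\sum_{l=1}^d\big\{f_l(X_{1:n,l})-\mathbb E_{\bar\pi^\alpha}f_l(x_{1:n,l})\big\}\to0\quad\text{in probability}.$$

*Proof.* See Appendix A.3. ∎

**Remark 2.** Informally, $e^{S_k(\nu)}$ is the number of particles at step $k$ whose ancestry is typical of $\nu$. A family cannot shrink below one member now in return for a large weight later. Discounting is the price of this constraint. The constraints imply $D_k\le\log N$, so some $\alpha_k$ is below one whenever the undiscounted law violates this bound.

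## 5 Practicalities and Related Work

Theorem 1 describes a bias, so pooling independent runs with equal weights does not remove it. In the collapsed regime of that theorem, doubling $M$ has the same effect on $\alpha$ as squaring $N$.

The mechanism can also be used deliberately. Although (1) is nonlinear, a particle filter with artificial noise samples from its solution without evaluating any $h_k$.

**Proposition 1.** *Let $\alpha_k\equiv\alpha\in(0,1)$. In the filter of Section 2.2, multiply each $G_k(U_k^i)$ by an independent variable $\xi$ with $\mathbb Ee^{-t\xi}=e^{-t^\alpha}$. Suppose that $\sup(G_kh_k)^\alpha\le K\inf(G_kh_k)^\alpha$ for all $k$. Then the law of a path drawn according to the final weights is within total variation distance $n(K-1)/N$ of $\nu_\alpha$.*

*Proof.* See Appendix A.1. ∎

Bengtsson et al. (2008) and Bickel et al. (2008) give conditions under which particle weights collapse. Chatterjee and Diaconis (2018) locate the sample size needed for importance sampling. For NSMC, Naesseth et al. (2016) compute the asymptotic variance as $N\to\infty$, and show in a product model that $M\propto d$ controls the inner error. These results say when a sampler works, but they do not identify its output law when it fails.

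The closest results concern a single selection step. For $n=1$ and identical independent sites, $\widehat Z_1$ is the partition function of a random energy model (Derrida, 1981). Its growth rate and stable limits were found by Cranston and Molchanov (2005); see also Kabluchko (2009). Yang et al. (2024) show that the best of exponentially many draws from a memoryless source approaches an entropy-constrained exponential tilt. Our results cover repeated resampling, which is where tilting becomes discounting. They also allow nested proposals and, in Theorem 2, interacting sites and arbitrary data.

Several ideas in the proofs are borrowed.

- Nested entropy constraints occur in the generalised random energy model (Capocaccia et al., 1987). There the tree is fixed in advance. Here the weights determine the tree, which is why $F_{k-1}$ appears in (4).
- Lemma 1 is a finite-sample form of the invariance of Poisson–Dirichlet weights (Ruelle, 1987; Bolthausen and Sznitman, 1998). Schweinsberg (2003) and Huillet (2013) study the genealogies that such weights produce.
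- Lemma 2 uses the tilting method of Bahadur and Rao (1960), and Lemma 5 uses fractional moments as in Kahane and Peyrière (1976).
- Proposition 1 combines the stable identity behind the nested logit model (Cardell, 1997) with a Jensen argument used for particle Gibbs (Lindsten et al., 2015).
- Recursions like (1) appear in weighted thermodynamic formalism (Barral and Feng, 2012). Appendix A.3 is a nonstationary version of the concentration of quasi-Bernoulli measures (Heurteaux, 1998).

## 6 Examples

### 6.1 A Static Parameter

In Theorem 1, let site $0$ hold a parameter $\vartheta$ that is drawn from a prior $p$ at step one and never moves. Let its likelihoods be $g_1,\dots,g_n$. By (3), the limiting law is proportional to

$$p(d\vartheta)\,g_1(\vartheta)\,g_2(\vartheta)^{\alpha}\,g_3(\vartheta)^{\alpha^2}\cdots g_n(\vartheta)^{\alpha^{n-1}}.$$

For $\alpha<1$ the exponents sum to less than $1/(1-\alpha)$. The number of observations effectively used is thus bounded by the limiting harmonic mean of the ERS, for every $n$.

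### 6.2 A Field without Memory

In Theorem 2, let all sites be independent and identical, with no dependence on the past or on $k$. Put $\Lambda(\theta)=\log\mathbb E\bar g_1^{\,\theta}$, and suppose that $c=d^{-1}\log N<\Lambda'(1)-\Lambda(1)$. Let $\alpha\in(0,1)$ solve $\alpha\Lambda'(\alpha)-\Lambda(\alpha)=c$.

Taking $\alpha_k\equiv\alpha$ gives $D_k=cd$ and $R_k=d\Lambda'(\alpha)$. By induction on the horizon, every $S_k$ vanishes and (5) holds. Hence $F_n=nd(\Lambda'(\alpha)-c)$. For $n=1$ this agrees with Kabluchko (2009, Theorem 6).

### 6.3 A Static Field

Take $M=1$ and independent sites. Let each site hold a uniform sign $x_l$ that never changes, with $g_{k,l}=e^{\beta x_l}$ and $\beta>0$. Put $I(\theta)=\theta\tanh\theta-\log\cosh\theta$, and let $\theta_c>0$ solve $I(\theta_c)=d^{-1}\log N<\log2$.

At horizon $n$, take $\alpha_1=\min(1,\theta_c/(n\beta))$ and $\alpha_2=\dots=\alpha_n=1$. Then $\nu_\alpha$ tilts each sign by $\theta_n=\min(n\beta,\theta_c)$. We have $S_1=d(I(\theta_c)-I(\theta_n))$. By induction on the horizon, $S_k\ge S_1$ for $k\ge2$, because $\theta_{k-1}\le\theta_n$. So (5) holds. The example shows that a discount factor can fall below one long after its own step has passed.

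## 7 Conclusions

In both settings studied here, a collapsed NSMC sampler draws from a discounted posterior, with discount factors determined by the model and the sample sizes. The results are for two levels of nesting, a fixed horizon and bounded log-potentials. They do not cover the Gaussian or three-level experiments of Naesseth et al. (2015). The relation between the discount factor and the ERS is proved only under (A2).

## Appendix A

Appendix A.1 treats noisy weights. Appendix A.2 proves a version of Theorem 2 for general particle filters and then applies it to NSMC. Appendix A.3 proves Corollary 1.

### A.1 Noisy Weights – Proofs of Theorem 1 and Proposition 1

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be i.i.d. and positive, with a law that may depend on $N$. Suppose that, for some $\alpha\in(0,1]$, $c_0>0$ and scale $\zeta=\zeta_N$,*

$$\psi(t):=N\,\mathbb E[1-e^{-t\xi/\zeta}]\to c_0t^\alpha\qquad\text{for all }t>0.\tag{6}$$

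*Let $(Y_i,f_i)$ be i.i.d. and independent of the $\xi_i$, with $1/K\le Y\le K$ and $0\le f\le1$. Put $w_i=\xi_iY_i/\sum_j\xi_jY_j$. Then, for fixed $K$ and uniformly in the law of $(Y,f)$,*

$$\mathbb E\sum_iw_if_i=\frac{\mathbb E[Y^\alpha f]}{\mathbb E[Y^\alpha]}+o(1),\qquad \mathbb E\sum_iw_i^2=1-\alpha+o(1).$$

*Proof.* Rescale so that $\zeta=1$. Both $\psi$ and $-\psi'$ are concave. Hence $\psi,\psi',\psi''$ converge to $c_0t^\alpha$ and its derivatives, locally uniformly on $(0,\infty)$.

Put $p(t)=\mathbb Ee^{-t\xi Y}=1-\mathbb E\psi(tY)/N$. The identities $1/x=\int_0^\infty e^{-tx}dt$ and $1/x^2=\int_0^\infty te^{-tx}dt$ give

$$\begin{aligned}
\mathbb E\sum_iw_if_i&=\int_0^\infty\mathbb E[Yf\psi'(tY)]\,p(t)^{N-1}dt,\\
\mathbb E\sum_iw_i^2&=\int_0^\infty t\,\mathbb E[-Y^2\psi''(tY)]\,p(t)^{N-1}dt,\\
\mathbb E\sum_{i\ne j}w_iw_j&=\frac{N-1}{N}\int_0^\infty t\,\big(\mathbb E[Y\psi'(tY)]\big)^2\,p(t)^{N-2}dt.
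\end{aligned}$$

On compact subsets of $(0,\infty)$ we may replace $\psi$ by its limit, and the powers of $p$ by $\exp(-c_0t^\alpha\mathbb EY^\alpha)$, with uniform error $o(1)$. The new integrands have uniformly small integrals near $0$ and $\infty$. Their integrals over $(0,\infty)$ are $\mathbb E[Y^\alpha f]/\mathbb EY^\alpha$, $1-\alpha$ and $\alpha$, respectively.

The original integrands are nonnegative, so these three values are lower bounds up to $o(1)$. For the matching upper bounds, replace $f$ by $1-f$ in the first line, and note that the last two lines sum to one. ∎

**Lemma 2.** *Under the hypotheses of Theorem 1, $\xi=\prod_{l=1}^d\bar g_l$ satisfies (6) at every step $k$.*

*Proof.* Scale each $g_{k,l}$ to have mean one. Put $s^2=\sigma^2d/M$ and $\kappa(\theta)=\log\mathbb E\xi^\theta$. Then $\log N\sim\gamma s^2/2$, so $s\to\infty$.

Each $\bar g_l$ lies in $[e^{-2B},e^{2B}]$ and satisfies $\mathbb E|\bar g_l-1|^3=O(M^{-3/2})$. Expand $x^\theta(\log x)^j$, for $j=0,1,2$, to second order at $x=1$. Uniformly for $\theta\in[0,1]$, this gives

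$$\kappa(\theta)=s^2\big(\tfrac12\theta(\theta-1)+o(1)\big),\qquad\kappa'(\theta)=s^2\big(\theta-\tfrac12+o(1)\big),\qquad\kappa''(\theta)=s^2(1+o(1)).$$

Let $\mathbb E_\theta$ denote expectation after tilting by $\xi^\theta e^{-\kappa(\theta)}$.

*The case $\gamma>1$.* Take $\zeta=N$. Under $\mathbb E_1$, the variable $\log\xi$ has mean asymptotic to $s^2/2$ and variance asymptotic to $s^2$. Thus $\xi/N\to0$ in probability, and

$$\psi(t)=t\,\mathbb E_1\Big[\frac{1-e^{-t\xi/N}}{t\xi/N}\Big]\to t.$$

*The case $\gamma<1$.* For large $d$, continuity gives $\theta\in(0,1)$ with

$$\theta\kappa'(\theta)-\kappa(\theta)+\log s=\log N.$$

The left side is $s^2(\theta^2/2+o(1))$, so $\theta\to\alpha$. Take $\zeta=e^{\kappa'(\theta)}$ and $L=\log(\xi/\zeta)$. Then

$$\psi(t)=s\,\mathbb E_\theta\chi(L),\qquad\chi(y)=e^{-\theta y}\big(1-\exp(-te^y)\big).$$

Under the tilt, $L$ is a sum of $d$ independent centred variables. Their total variance is asymptotic to $s^2$. Their third absolute moments sum to $O(dM^{-3/2})$, because the tilt at each site has bounded density. By the Berry–Esseen theorem, the distribution function of $L$ is within $O(d^{-1/2})$ of that of $\mathcal N(0,\kappa''(\theta))$. This error is $o(1/s)$, since $M\to\infty$.

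Both $\chi$ and $\chi'$ decay exponentially in $|y|$, uniformly for $\theta$ near $\alpha$. Integration by parts therefore lets us replace $L$ by the normal variable, and

$$\psi(t)\to\frac1{\sqrt{2\pi}}\int e^{-\alpha y}\big(1-\exp(-te^y)\big)dy=c_0t^\alpha.\qquad∎$$

*Proof of Theorem 1.* Under (A2), backward simulation selects the site-$0$ particle using only the site-$0$ weights. The site-$0$ variables therefore form a particle filter $(P_k,G_k)$, with $G_k=\bar g_0$, whose weights are multiplied by independent copies of $\xi$.

Define $h_k$ and $\nu_\alpha$ from this $(P_k,G_k)$ by (1). For $0\le f\le1$, put $f_k=\mathbb E_{\nu_\alpha}[f\mid u_{1:k}]$ and

$$\Gamma_k=\frac{\hat\eta_k(h_kf_k)}{\hat\eta_k(h_k)},\qquad\Gamma_0=\nu_\alpha(f),$$

where $\hat\eta_k$ uses the noisy weights.

Given the history $\mathcal F_{k-1}$, the particles at step $k$ are i.i.d. from $\hat\eta_{k-1}P_k$. Apply Lemmas 1 and 2 with $Y=G_kh_k\in[e^{-nB},e^{nB}]$. By (1),

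$$\mathbb E[\Gamma_k\mid\mathcal F_{k-1}]=\frac{\hat\eta_{k-1}P_k[(G_kh_k)^\alpha f_k]}{\hat\eta_{k-1}P_k[(G_kh_k)^\alpha]}+o(1)=\Gamma_{k-1}+o(1).$$

The error is uniform in $f$ and in the history. Hence $\mathbb E\hat\eta_n(f)=\nu_\alpha(f)+o(1)$, uniformly in $f$. So the law of $X_{1:n,0}$ is within $o(1)$, in total variation, of the law (2) for site $0$.

At site $0$, the variable $\hat q_k(\varphi)$ has mean $q_k(\varphi)$ and variance at most $e^{2B}\|\varphi\|_\infty^2/M$. Also $\hat q_k(H_k)\in[e^{-nB},e^{nB}]$. By backward induction, the functions $H_k$ in (2) converge uniformly to those in (3). The transition kernels then converge uniformly in total variation, which proves the first claim.

The claim about the ERS is Lemma 1 with $Y=G_k$. ∎

*Proof of Proposition 1.* For fixed positive $Y_1,\dots,Y_N$,

$$\mathbb E\frac{\xi_iY_i}{\sum_j\xi_jY_j}=\int_0^\infty\alpha t^{\alpha-1}Y_i^\alpha\exp\Big(-t^\alpha\sum_jY_j^\alpha\Big)dt=\frac{Y_i^\alpha}{\sum_jY_j^\alpha}.$$

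Use the notation of the previous proof, condition on $\mathcal F_{k-1}$, and put $m=\mathbb EY^\alpha$. Jensen's inequality and $Y^\alpha\le Km$ give

$$\mathbb E[\Gamma_k\mid\mathcal F_{k-1}]\ge N\,\mathbb E\frac{Y^\alpha f_k}{Y^\alpha+(N-1)m}\ge\frac{N}{N+K-1}\,\Gamma_{k-1}.$$

The output law therefore dominates $(1+(K-1)/N)^{-n}\nu_\alpha$, which implies the claim. ∎

### A.2 Nearly Factorised Filters – Proof of Theorem 2

We work with a general particle filter under the following assumption.

**(A3)** We have $|\log G_k|\le Bd$ and $\log N\ge cd$. Each $u_k$ splits into blocks $u_{k,v}$. There is a model $\tilde P_k=\bigotimes_vP_{k,v}$, $\tilde G_k=\prod_vG_{k,v}$, whose $v$th factors involve only block $v$, such that for some $\rho\ge1$ and all $k$,

$$\Big|\log\frac{dP_k}{d\tilde P_k}\Big|\le\rho,\qquad\Big|\log\frac{G_k}{\tilde G_k}\Big|\le\rho,\qquad\sum_v\|\log G_{k,v}\|_\infty^2\le\rho^2.$$

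**Theorem 3.** *Under (A3), parts (i) and (ii) of Theorem 2 hold. For every measurable $f$ with $0\le f\le1$,*

$$\mathbb P\big(\hat\eta_n(f)>e^{C\rho}\nu_\alpha(f)\big)\le Ce^{-\rho}.$$

#### A.2.1 The Concave Programme

Parametrise $\alpha\in(0,1]^n$ bijectively by $\mu\in[0,\infty)^n$ through

$$\lambda_k=1+\sum_{j\ge k}\mu_j,\qquad\lambda_{n+1}=1,\qquad\alpha_k=\lambda_{k+1}/\lambda_k.$$

**Lemma 3.** *For any model and any constants $\beta_k$, put $A_k=\beta_k+J_{k-1}-D_k$. Suppose that some law $\nu^\circ$ has $A_k(\nu^\circ)\ge s>0$ for all $k$. Then $J_n$ has a unique maximiser over $\{A_1,\dots,A_n\ge0\}$. It equals $\nu_\alpha$ for some $\mu$ with*

$$\mu_kA_k(\nu_\alpha)=0,\qquad\sum_k\mu_k\le\frac{\log Z_n-J_n(\nu^\circ)}{s},$$

*and the maximum is $\Phi(\mu):=\lambda_1\log h_0+\sum_k\mu_k\beta_k$. Conversely, any feasible $\nu_\alpha$ with $\mu_kA_k(\nu_\alpha)=0$ for all $k$ is the maximiser.*

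*Proof.* Let $\Delta_k(\nu)\ge0$ be defined like $D_k(\nu)$, with the kernel of $\nu_\alpha$ in place of $P_k$. By (1),

$$\lambda_kD_k=\lambda_k\Delta_k+\lambda_{k+1}R_k+\lambda_{k+1}\mathbb E_\nu\log h_k-\lambda_k\mathbb E_\nu\log h_{k-1}.$$

Summing over $k$, we obtain, for all $\nu$ and $\mu$,

$$J_n+\sum_k\mu_kA_k=\sum_k(\lambda_{k+1}R_k-\lambda_kD_k+\mu_k\beta_k)=\Phi(\mu)-\sum_k\lambda_k\Delta_k.\tag{7}$$

In particular, $\Phi(\mu)\ge J_n(\nu^\circ)+s\sum_k\mu_k$. The function $\Phi$ is continuous by dominated convergence, and $\Phi(0)=\log Z_n$. It therefore has a minimiser $\mu$, which satisfies the stated bound.

Change $\mu_k$ to $\mu_k+t\ge0$, and call the new vector $\mu'$ and its discounted posterior $\nu'$. Applying (7) to $\nu'$, at $\mu'$ and at $\mu$, gives

$$0\le\Phi(\mu')-\Phi(\mu)\le tA_k(\nu').$$

The quantity $A_k(\nu')$ is continuous in $t$. Letting $t\downarrow0$ gives $A_k(\nu_\alpha)\ge0$. If $\mu_k>0$, letting $t\uparrow0$ gives $A_k(\nu_\alpha)=0$.

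Finally, let $\nu_\alpha$ be feasible with $\mu_kA_k(\nu_\alpha)=0$ for all $k$. By (7), $J_n(\nu_\alpha)=\Phi(\mu)$, whereas every feasible $\nu$ has $J_n(\nu)\le\Phi(\mu)-\mathrm{KL}(\nu\|\nu_\alpha)$. ∎

**Lemma 4.** *Under (A3), for each $k\le n$ there are $\varepsilon_k=\varepsilon_k(B,c)>0$ and a law $\nu^\circ$ with $J_k(\nu^\circ)\ge-kBd$ and $S_j(\nu^\circ)\ge\varepsilon_kd$ for $j\le k$. The maximum $F_k$ is attained, and $|F_k|\le kBd$.*

*Proof.* Given $\nu^\circ$, the last sentence follows from Lemma 3 and the bound $J_k\le kBd$. For $k=1$, take $\nu^\circ=P_1$.

Suppose that the claim holds at $k$, with maximiser $\nu^*$. Put $t=\min(1,c/(4kB))$, and extend $(1-t)\nu^*+t\nu^\circ$ by $P_{k+1}$. By concavity, this law has $S_j\ge t\varepsilon_kd$ for $j\le k$, and $J_k\ge\max(F_k-cd/2,\,-kBd)$. It also has $D_{k+1}=0$. Thus $S_{k+1}\ge cd/2$ and $J_{k+1}\ge-(k+1)Bd$. ∎

Apply Lemma 3 with $\beta_k=\log N-F_{k-1}$. This proves part (i), with

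$$\lambda_1\le1+\frac{2nB}{\varepsilon_n},\qquad F_n=\lambda_1\log h_0+\sum_k\mu_k(\log N-F_{k-1}).\tag{8}$$

#### A.2.2 The Upper Bound

**Lemma 5.** *For any model, any $\mu$, any $0\le f\le1$ and any $t>0$, with probability at least $1-ne^{-t}$,*

$$\widehat Z_n\,\hat\eta_n(f)\le e^{n\lambda_1t}\,h_0^{\lambda_1}\,\nu_\alpha(f)\prod_{k=1}^n\big(N/\widehat Z_{k-1}\big)^{\mu_k}.$$

*Proof.* Put $f_k=\mathbb E_{\nu_\alpha}[f\mid u_{1:k}]$ and $Y_k=\hat\eta_k(h_kf_k^{1/\lambda_{k+1}})$, with $Y_0=h_0\,\nu_\alpha(f)^{1/\lambda_1}$. Since $\alpha_k\le1$,

$$(N\bar G_kY_k)^{\alpha_k}\le\sum_i\big((G_kh_k)^{\alpha_k}f_k^{1/\lambda_k}\big)(U_k^i).$$

By (1) and Jensen's inequality, the conditional mean of the right side given $\mathcal F_{k-1}$ is

$$N\hat\eta_{k-1}\Big(h_{k-1}\,\mathbb E_{\nu_\alpha}\big[f_k^{1/\lambda_k}\mid u_{1:k-1}\big]\Big)\le NY_{k-1}.$$

By Markov's inequality, with probability at least $1-ne^{-t}$ we have, for all $k$,

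$$\bar G_k^{\lambda_{k+1}}(NY_k)^{\lambda_{k+1}}\le e^{\lambda_kt}(NY_{k-1})^{\lambda_k}.$$

Chain these inequalities. The claim follows because $Y_n=\hat\eta_n(f)$, $\lambda_1-1=\sum_k\mu_k$ and $\prod_k\bar G_k^{\lambda_{k+1}}=\widehat Z_n\prod_k\widehat Z_{k-1}^{\mu_k}$. ∎

#### A.2.3 The Lower Bound – Proof of Theorem 3

We use induction on $n$. All constants depend only on $(n,B,c)$. By the induction hypothesis, with probability at least $1-C_1e^{-\rho}$,

$$|\log\widehat Z_k-F_k|\le C_1\rho\qquad(0\le k<n).\tag{9}$$

For $n=1$ this is trivial. Set

$$\tau=(4n^2+2)\rho,\qquad\tau'=2\tau+(n+2)\log2,$$

and fix a constant $K$ such that $K\rho\ge(C_1+1)\rho+n\tau'$. We first show that, with probability at least $1-Ce^{-\rho}$,

$$\log\widehat Z_n\ge F_n-C\rho.\tag{10}$$

Put $t=(K+4n+1)\rho/(\varepsilon_nd)$. If $t>1$, then (10) follows from $|\log\widehat Z_n|\le nBd$ and $|F_n|\le nBd$. Assume therefore that $t\le1$.

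*Step 1: a nearly optimal product law.* Define $\tilde J_k$ and $\tilde S_k$ from the product model, keeping the same constants $F_k$. They differ from $J_k$ and $S_k$ by at most $2n\rho$.

Let $\nu^*$ be the maximiser for $F_n$, and let $\nu^\circ$ come from Lemma 4. The law $(1-t)\nu^*+t\nu^\circ$ has $\tilde S_k\ge(K+2n+1)\rho$ for all $k$, and $J_n\ge F_n-2nBdt$.

Let $\nu$ maximise $\tilde J_n$ subject to $\tilde S_k\ge(K+2n)\rho$ for all $k$. By Lemma 3, $\nu$ exists and is a discounted posterior of the product model. Hence it is a product over blocks. Returning to the original model, we have

$$S_k(\nu)\ge K\rho,\qquad J_n(\nu)\ge F_n-2nBdt-4n\rho\ge F_n-C\rho.\tag{11}$$

In the rest of the proof, $R_k$, $D_k$, $J_k$ and $S_k$ are evaluated at $\nu$, and $\nu_k$ denotes its $k$th kernel.

*Step 2: typical paths.* Put $B_v=\sum_k\|\log G_{k,v}\|_\infty$, so that $\sum_vB_v^2\le n^2\rho^2$. By (1), each of $\log(d\nu_k/d\tilde P_k)$ and $\log\tilde G_k$ is a sum over blocks. Under $\nu$ the terms are independent, and the $v$th is at most $2B_v$ in absolute value. Each sum therefore has variance at most $4n^2\rho^2$.

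By Chebyshev's inequality, all $2n$ sums lie within $4n^2\rho$ of their means with probability at least $1/2$. Passing to $(P_k,G_k)$ changes each value and each mean by at most $\rho$. Thus the event

$$E=\Big\{\log\frac{d\nu_k}{dP_k}\le D_k+\tau\ \text{ and }\ \log G_k\ge R_k-\tau\ \text{ for all }k\Big\}$$

has $\nu(E)\ge1/2$.

Let $T_k=\{u_{1:k}:\nu(E\mid u_{1:k})\ge2^{-k-1}\}$. The empty path belongs to $T_0$, and the two inequalities with index $k$ hold on $T_k$. If $u_{1:k-1}\in T_{k-1}$, then $\nu_k(T_k\mid u_{1:k-1})\ge2^{-k}-2^{-k-1}$. Hence

$$P_k(T_k\mid u_{1:k-1})\ge2^{-k-1}e^{-D_k-\tau}.$$

*Step 3: counting particles.* Let $N_k$ be the number of particles in $T_k$ at step $k$. Put $N_0=N$, $R_0=0$ and $\bar G_0=1$. Given $\mathcal F_{k-1}$, the count $N_k$ is binomial with mean

$$m_k\ge N_{k-1}\,\frac{e^{R_{k-1}-\tau}}{\bar G_{k-1}}\,2^{-k-1}e^{-D_k-\tau}.$$

If $N_j\ge m_j/2$ for $1\le j<k$, iterating this bound gives

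$$\log(m_k/2)\ge\log N+J_{k-1}-D_k-\log\widehat Z_{k-1}-k\tau'.\tag{12}$$

The right side equals $S_k+F_{k-1}-\log\widehat Z_{k-1}-k\tau'$. If the bound (9) holds at index $k-1$, it is at least $\rho$, by (11) and the choice of $K$. These conditions are $\mathcal F_{k-1}$-measurable. When they hold, Chebyshev's inequality gives

$$\mathbb P(N_k<m_k/2\mid\mathcal F_{k-1})\le4/m_k\le2e^{-\rho}.$$

So $N_k\ge m_k/2$ for all $k$, with probability at least $1-(C_1+2n)e^{-\rho}$. On this event, (12) and $\bar G_n\ge N_ne^{R_n-\tau}/N$ give

$$\log\widehat Z_n\ge J_n-n\tau'-\tau.$$

Together with (11), this proves (10).

*Step 4: conclusion.* Apply Lemma 5 with $t=\rho$ and the multipliers in (8), and use (9). With probability at least $1-Ce^{-\rho}$,

$$\widehat Z_n\,\hat\eta_n(f)\le e^{F_n+C\rho}\,\nu_\alpha(f).$$

Taking $f=1$ gives the upper bound in part (ii). For general $f$, divide by $\widehat Z_n$ and use (10). ∎

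#### A.2.4 Application to NSMC

It remains to verify (A3). Clearly $|\log G_k|\le Bd$.

If the sites are independent, the inner ancestors affect neither $\mathsf{GetZ}$ nor $\mathsf{Simulate}$, and we omit them from $u_k$. The model is then an exact product over sites, so (A3) holds with $\rho=\max(1,B)\sqrt d$.

Otherwise, let the component of $u_k$ at site $l$ be $(b_{k-1,l},a_{k,l}^{1:M},z_{k,l}^{1:M})$. Indices that are not needed, at $k=1$ or $l=1$, are uniform dummies. Take uniform reference measures for the indices, and the measure from (A1) for the states. The density of $P_k$ then has, at each site, one backward simulation factor, $M$ ancestor factors and $M$ proposal factors. Each factor lies in $[e^{-6B},e^{6B}]$.

Define a *cut* before site $l$ as follows. For every $k$, replace the argument $x_{k,l-1}$ of $g_{k,l}$ and $r_{k,l}$ by a constant, and draw the ancestors $a_{k,l}^i$ uniformly. The model then factorises over the two sides of the cut. The cut changes only:

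- the ancestor and proposal factors at site $l$;
- the ancestor factors at site $l+1$;
- the backward simulation factors at sites $l-1$ and $l$;
- the factor $\bar g_l$ of $G_k$.

It therefore changes $\log G_k$ and the log-density of $P_k$ by $O(BM)$.

Cutting every $L$ sites verifies (A3) with $\rho$ of order $Md/L+\sqrt{dL}$. The choice $L=\lceil(M^2d)^{1/3}\rceil$ makes this of order $M^{1/3}d^{2/3}$. The constant factors in $\rho$ depend only on $B$ and can be absorbed into $C$.

Theorem 3 now gives parts (i) and (ii) of Theorem 2. For part (iii), let $f(u_{1:n})$ be the probability that the final call to $\mathsf{Simulate}$ produces a path in $A$. Then $\mathbb P(X_{1:n}\in A)=\mathbb E\hat\eta_n(f)$ and $\bar\pi^\alpha(A)=\nu_\alpha(f)$. ∎

### A.3 Spatial Averages – Proof of Corollary 1

By Theorem 2(iii), it suffices to show that a deviation of fixed size has $\bar\pi^\alpha$-probability exponentially small in $d$. For independent sites, $\bar\pi^\alpha$ is a product and Hoeffding's inequality applies.

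Now let $M$ be fixed. Let $\nu$ be $\nu_\alpha$ extended by the final backward indices, so that $x_{1:n,l}$ is a function of the variables at site $l$. A single cut changes each $P_k$, each $G_k$ and the final backward kernel by a bounded factor. Since $\alpha_k\le1$, backward induction in (1) shows that it changes each $h_k$, and hence $\nu$, by a bounded factor.

The changed law is a product. So there is a constant $K=K(n,B,M)>1$ such that, across every cut,

$$K^{-1}\,\nu_{\rm left}\otimes\nu_{\rm right}\le\nu\le K\,\nu_{\rm left}\otimes\nu_{\rm right},\tag{13}$$

where $\nu_{\rm left}$ and $\nu_{\rm right}$ are the marginals of $\nu$.

By the lower bound in (13), $\nu$ is a mixture of the product, with weight $1/K$, and another law with the same marginals. Correlations across a cut are therefore at most $1-1/K$. Let $v_L$ be the largest variance of a sum of $L$ consecutive $f_l$. Then $v_1\le1$ and $v_{2L}\le(4-2/K)v_L$. Thus $v_L/L^2\to0$ along powers of two, uniformly in $d$.

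Fix $\epsilon\in(0,1)$ and form $m=\lfloor d/L\rfloor$ consecutive blocks of $L$ sites. Call a block bad if its centred sum exceeds $\epsilon L$ in absolute value. This has probability at most $p=v_L/(\epsilon L)^2$. By the upper bound in (13), any $j$ given blocks are all bad with probability at most $(Kp)^j$.

Choose $L$, independently of $d$, so that $(Kp)^\epsilon\le1/4$. The probability that at least $\epsilon m$ blocks are bad is then at most $2^m(Kp)^{\epsilon m}\le2^{-m}$. Outside this event, the centred sum over all sites is at most $3\epsilon d+2L$ in absolute value. ∎

## References

R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.* 31, 1960.

J. Barral and D.-J. Feng. Weighted thermodynamic formalism on subshifts and applications. *Asian J. Math.* 16, 2012.

T. Bengtsson, P. Bickel and B. Li. Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. arXiv:0805.3034, 2008.

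P. Bickel, B. Li and T. Bengtsson. Sharp failure rates for the bootstrap particle filter in high dimensions. arXiv:0805.3287, 2008.

E. Bolthausen and A.-S. Sznitman. On Ruelle's probability cascades and an abstract cavity method. *Comm. Math. Phys.* 197, 1998.

D. Capocaccia, M. Cassandro and P. Picco. On the existence of thermodynamics for the generalized random energy model. *J. Stat. Phys.* 46, 1987.

N. S. Cardell. Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. *Econometric Theory* 13, 1997.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.

M. Cranston and S. Molchanov. Limit laws for sums of products of exponentials of iid random variables. *Israel J. Math.* 148, 2005.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.

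Y. Heurteaux. Estimations de la dimension inférieure et de la dimension supérieure des mesures. *Ann. Inst. H. Poincaré Probab. Statist.* 34, 1998.

T. Huillet. Pareto genealogies arising from a Poisson branching evolution model with selection. arXiv:1302.6029, 2013.

Z. Kabluchko. Limiting distributions for sums of independent random products. arXiv:0904.4127, 2009.

J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22, 1976.

F. Lindsten, R. Douc and E. Moulines. Uniform ergodicity of the particle Gibbs sampler. *Scand. J. Statist.* 42, 2015.

C. A. Naesseth, F. Lindsten and T. B. Schön. Nested sequential Monte Carlo methods. *ICML*, 2015. arXiv:1502.02536.

C. A. Naesseth, F. Lindsten and T. B. Schön. High-dimensional filtering using nested sequential Monte Carlo. arXiv:1612.09162, 2016.

D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.* 108, 1987.

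J. Schweinsberg. Coalescent processes obtained from supercritical Galton–Watson processes. *Stochastic Process. Appl.* 106, 2003.

E. Todorov. Efficient computation of optimal actions. *Proc. Natl. Acad. Sci. USA* 106, 2009.

J. Q. Yang, S. Salamatian, Z. Sun, A. T. Suresh and A. Beirami. Asymptotics of language model alignment. arXiv:2404.01730, 2024.
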